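# OPTIMAL TRANSFERABLE CALIBRATION FOR LLM-AS-A-JUDGE VIA EQUAL-FLUX STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal intervals for an LLM judge can be carried to a new domain by reweighting human-scored examples on a small set of states. The coverage theorem for RoWCI (Anonymous, 2026) charges a representation gap for this reduction, but does not say how small the loss can be made. We determine it exactly for states chosen without human scores. For every absolutely continuous covariate shift, the least worst-case coverage loss with $K$ states is an explicit functional of the density ratio. It is attained by randomly rounding the ratio to *equal-flux* knots. It is at most $2\pi\sigma/(K-1)^2$, where $\sigma$ is the target standard deviation of the log ratio, with no condition on how humans score. When the ratio has a bounded density, the loss of deterministic states and the worst-case representation gap both remain of order at least $1/K$. At a fixed level $\alpha$, for log ratios of range $\Lambda$, the minimax loss has order $\alpha\Lambda\log(1/\alpha)/K^2$. We also prove a finite-sample coverage bound for an unknown ratio, whose case $K=1$ has the representation term of RoWCI.

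## 1 INTRODUCTION

In LLM-as-a-judge (LaaJ) evaluation, conformal inference turns a judge's score into an interval for the human score (Sheng et al., 2025). Human scores are costly, so one would like to keep a calibration set after the evaluated model or the topic changes. Weighted conformal inference allows this when the density ratio between the domains is known (Tibshirani et al., 2019), but ratios estimated from text are unstable.

RoWCI (Anonymous, 2026) instead maps each text to a discrete state and reweights by state frequencies. Its main theorem bounds the coverage loss by a representation gap plus a statistical term. More data reduce the statistical term and leave the gap unchanged. Each added state must also be populated with human-scored examples, so it matters how fast the loss can fall with the number of states.

The standard answer is first order. Binning the density ratio into $K$ cells leaves a loss of order $1/K$ (Lee et al., 2026). We show that this is unavoidable for deterministic states, and that the representation gap cannot certify a better worst-case rate for randomized ones. However, coverage depends only on the average weight that an input receives. If an input is shared at random between two neighboring states, their weight errors can cancel.

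Our contribution is to make this cancellation exact and to prove that the result is optimal. Theorem 1 gives the least worst-case loss for each shift and each $K$. Theorem 2 gives the minimax rate at a fixed level, jointly in $\alpha$, $\Lambda$ and $K$. Theorem 3 extends the coverage theorem of RoWCI to states fitted from data.

## 2 RELATED WORK

Several papers bound the bias caused by a given representation. Besides Anonymous (2026), Pournaderi (2026b) bounds the conformal coverage lost to compression by a total-variation term. D'Amour & Franks (2021) and Clivio et al. (2024; 2026) express the bias as a conditional covariance, and Clivio et al. (2024) bound it by the $L_2$ distance between the raw and reduced ratios. The product term in Theorem 3 follows this work and doubly robust calibration (Yang et al., 2024). The statistical term is studied by Lei & Candès (2021) and Pournaderi (2026a; 2026c). Our count-based weights are those of Bhattacharyya & Barber (2024), and we claim no novelty for that part.

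The closest constructions subclassify on the propensity score (Cochran, 1968; Rosenbaum & Rubin, 1984; Wang et al., 2016). Ordinary bins already have second-order bias when the outcome regression is smooth. For arbitrary outcomes, Lee et al. (2026) use bins in which the ratio varies by a factor $1+\varepsilon$, and lose $\varepsilon$ in coverage. Spanning a log range $\Lambda$ with $K$ such bins requires $\varepsilon\ge\Lambda/K$. Their guarantee is conditional on the bins. Ours is marginal, like that of RoWCI.

Unbiased rounding between neighboring knots is known as linear binning (Hall & Wand, 1996) and as dual quantization (Pagès & Wilbertz, 2012), where it gives second-order accuracy for smooth functions. Requiring each knot to be the mean of its cell is the centroid condition of Lloyd (1982). Jourdain & Pagès (2020) use both kinds of quantization, on separate grids. We find one grid that has both properties, apart from clipping at its ends. To our knowledge, this construction, its exact optimality, and the resulting second-order guarantee for arbitrary outcomes are new.

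## 3 PROBLEM SETUP

An example is a text $X$ with a human score $Y\in[0,1]$. A fixed scorer $s$ with values in $[0,1]$ has error $E=|s(X)-Y|$. A cutoff $t$ gives the interval $[s(X)-t,s(X)+t]\cap[0,1]$. The source and target laws are $\mathbf P_0$ and $\mathbf P_1$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Covariate shift means

$$\mathbf P_0(Y\mid X)=\mathbf P_1(Y\mid X),\qquad \mathbf P_1^X\ll\mathbf P_0^X,\qquad W:=\frac{d\mathbf P_1^X}{d\mathbf P_0^X}(X).\tag{1}$$

Let $\hat Z=\hat z(X)$ be a guideline state with $N$ values, which we call cells. The case $N=1$ is allowed. A **$K$-refinement** is a state $Z=(\hat Z,J)$, where $J\in\{1,\dots,K\}$ is drawn with probabilities $h_j(X)$. The functions $h_j$ are the same in both domains, and each example uses fresh randomness. The refinement is deterministic if every $h_j$ takes values in $\{0,1\}$.

The scorer does not use $J$. It may be the raw judge or a state-only scorer $s_Z(\hat Z)$. As in RoWCI, the weight of a state $\zeta$ is its frequency ratio $w(\zeta)=\mathbf P_1(Z=\zeta)/\mathbf P_0(Z=\zeta)$.

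For any representation $S$, put

$$\varepsilon_{\rm rep}(S)=\int \mathrm{TV}\big(\mathbf P_0(Y\mid S),\mathbf P_1(Y\mid S)\big)\,d\mathbf P_1^S .$$

For a state-only scorer, Theorem 3 of Anonymous (2026) gives coverage at least

$$1-\alpha-\varepsilon_{\rm rep}(Z)-\Delta_{\rm stat}\tag{2}$$

with high probability. Its term $\Delta_{\rm stat}$ requires domain probabilities in $[\tau,1-\tau]$ and an assumed error rate for a domain classifier. Our aim is to replace $\varepsilon_{\rm rep}(Z)$ by the smallest possible quantity.

## 4 EQUAL-FLUX WEIGHTED CONFORMAL INFERENCE

We first compute the worst-case loss of an arbitrary state, then minimize it, and finally turn to finite samples. Sections 4.1 and 4.2 assume (1). All proofs are in Appendix A.

### 4.1 Weighted Conformal Inference with a Randomized State

Let $F_w(t)=\mathbb E_0[w(Z)\mathbf 1\{E\le t\}]$. The population cutoff is $t_\alpha=\min\{t\in[0,1]:F_w(t)\ge1-\alpha\}$. Define

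$$L_\alpha(Z)=\sup_{\mathbf P(Y\mid X)}\mathbf P_1(E>t_\alpha)-\alpha,\qquad L(Z)=\sup_{0<\alpha<1}L_\alpha(Z).$$

Thus $L(Z)$ is the least constant that can replace $\varepsilon_{\rm rep}(Z)$ in the population version of (2) for all levels and all human-scoring laws.

**Proposition 1** (Coverage depends on the average weight)**.** *Let $\widetilde W=\mathbb E_0[w(Z)\mid X]$. For every scorer,*

$$L_\alpha(Z)=\sup\big\{\mathbb E_0[Wm]-\alpha:\ 0\le m(X)\le1,\ \mathbb E_0[\widetilde Wm]\le\alpha\big\},\qquad L(Z)=\tfrac12\mathbb E_0|W-\widetilde W|.$$

Although $w(Z)$ takes finitely many values, $\widetilde W$ can vary continuously. Neither a deterministic state nor the bound (2) can exploit this.

**Proposition 2** (First-order barriers)**.** *Let $N=1$, and let $W$ have a density bounded by $M$ under $\mathbf P_0$. Every $K$-refinement satisfies the following.*

*(a) $\mathbb E_0|W-w(Z)|\ge1/(4MK)$. If $Z$ is deterministic, then $L(Z)\ge1/(8MK)$.*

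*(b) Some human-scoring law with $Y\in\{0,1\}$ has $\varepsilon_{\rm rep}(Z)\ge1/(28MK)$.*

By (a), the $L_2$ distance used by Clivio et al. (2024) is also of order at least $1/K$.

### 4.2 The Optimal State

For real $a<b$, define

$$\psi_{a,b}(x)=\frac{(x-a)(b-x)}{b-a}\mathbf 1\{a<x<b\},\qquad \psi_{-\infty,b}(x)=(b-x)^+,\qquad \psi_{a,\infty}(x)=(x-a)^+,$$

and set $\psi_{a,a}=0$. For an integrable variable $R$, call $\Phi(a,b)=\mathbb E\psi_{a,b}(R)$ the **flux** of the interval $(a,b)$. With $r_0=-\infty$ and $r_{K+1}=\infty$, let

$$\varphi_K(R)=\inf_{r_1\le\dots\le r_K}\ \max_{0\le j\le K}\Phi(r_j,r_{j+1}).$$

Lemma 1 shows that every integrable law has knots $r_1<\dots<r_K$ whose $K+1$ fluxes all equal $\varphi_K(R)$. To **round** $R$, clip it to $[r_1,r_K]$ and move it to one of the two neighboring knots, with the probabilities that preserve its mean. Let $J$ be the index of the chosen knot.

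Rounding $W$ makes the average knot equal to the clipped value of $W$. But the procedure uses the weights $w(Z)=\mathbb E_0[W\mid Z]$, which in general differ from the knots. A knot equals its weight exactly when the fluxes on its two sides agree.

**Theorem 1** (Exact optimal coverage loss)**.** *For every shift satisfying (1), every guideline state and every $K\ge1$,*

$$\min_{K\text{-refinements }Z}L(Z)=\varphi_K^\star:=\sum_z\mathbf P_0(\hat Z=z)\,\varphi_K(W\mid\hat Z=z),$$

*where the conditional laws are under $\mathbf P_0$. The minimum is attained by rounding $W$ to its equal-flux knots in each cell. Moreover:*

*(a) If $K\ge2$ and $\sigma^2=\mathbb E_1\mathrm{Var}_1(\log W\mid\hat Z)<\infty$, then $\varphi_K^\star\le2\pi\sigma/(K-1)^2$.*

*(b) If in each cell $\log W$ lies $\mathbf P_0$-almost surely in an interval of length $\Lambda$, then $\varphi_K^\star\le\Lambda/(2K-1)^2$.*

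The minimum is over all randomized functions of the full text. The optimal state uses no human scores, so one state serves every scorer, judgment axis and level. The law of $W$ may be atomic or singular, and (a) allows $W$ to have infinite variance.

If the level is known in advance, unequal fluxes make the loss nearly proportional to $\alpha$. Let $\mathcal P_\Lambda$ be the class of shifts and guideline states that satisfy the condition in (b).

**Theorem 2** (Minimax loss at a fixed level)**.** *Let $0<\alpha\le1/2$, $\ell=\log(1+1/\alpha)$, $\Lambda>0$ and $K\ge1+\max\{\ell,\Lambda\}$. Then*

$$\frac{\alpha\Lambda\ell}{54(K+1)^2}\ \le\ \sup_{\mathcal P_\Lambda}\ \inf_{K\text{-refinements }Z}L_\alpha(Z)\ \le\ \frac{\alpha\Lambda\ell}{(K-1)^2}.$$

The upper bound says that target miscoverage is at most $\alpha\{1+\Lambda\ell/(K-1)^2\}$. The binning guarantee is $\alpha$ plus a term of order $\Lambda/K$.

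### 4.3 Calibration with an Unknown Density Ratio

In practice we round a fixed index $R=r(X)\in[0,1]$, such as a domain classifier's output or the raw judge score. The index need not be a calibrated estimate of $W$. Algorithm 1 uses three independent i.i.d. samples, all independent of the data used to fit $\hat z$, $r$ and $s$:

- $n_0$ source texts give the empirical equal-flux knots of $R$ in each cell.
- $n$ scored source examples give state counts $n_\zeta$ and within-state empirical error CDFs $\hat F_\zeta$.
- $n_c$ target texts give state frequencies $\hat q_\zeta$.

Let $\hat F=\sum_{n_\zeta>0}\hat q_\zeta\hat F_\zeta$. The cutoff $\hat t_\alpha$ is the least $t\in[0,1]$ with $\hat F(t)\ge1-\alpha$, or $1$ if there is none. Write $\widehat{\mathcal I}_\alpha$ for the resulting interval. For $0<\delta<1/3$, define the observable quantities

$$V=\sum_{n_\zeta>0}\frac{\hat q_\zeta^2}{n_\zeta},\qquad \hat u=\sum_{n_\zeta=0}\hat q_\zeta,\qquad \Delta=\Big(4+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\big(\sqrt V+n_c^{-1/2}\big),$$

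$$\kappa=\frac1{4K^2}+\frac{\sqrt{2N}+\sqrt{2\log(1/\delta)}}{\sqrt{n_0}}.$$

A **link** is a function $g(\hat Z,R)$ that in each cell is a difference $g_1-g_2$ of convex, nondecreasing, Lipschitz functions on $[0,1]$. Let $\|g\|_*$ be the infimum of $\mathrm{Lip}(g_1)+\mathrm{Lip}(g_2)$, maximized over cells. In a cell where $g$ is $C^2$, this infimum is at most $|g'(0)|+\int_0^1|g''|$. Links appear only in the analysis and are never estimated.

Norms are taken under $\mathbf P_0$, and $\operatorname{osc}(v)$ is the largest difference between the essential supremum and infimum of $v$ within a cell. With the convention $0\cdot\infty=0$, put

$$D(u,v)=\min\{\|u\|_2\|v\|_2,\ \|u\|_1\operatorname{osc}(v)\}.$$

**Theorem 3** (Second-order coverage bound)**.** *Let $S$ be any function of $X$ that determines $\hat Z$, $R$ and $s(X)$, with $\mathbf P_1^S\ll\mathbf P_0^S$. Let $W_S$ be its density ratio and $m_t=\mathbf P_0(E>t\mid S)$. Define*

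$$\varepsilon_K(S)=\sup_t\inf_{\text{links }g,f}\Big\{D(W_S-g,\,m_t-f)+\kappa\big[\|g\|_*\operatorname{osc}(m_t)+\|f\|_*\operatorname{osc}(W_S-g)\big]\Big\}.$$

*With probability at least $1-3\delta$ over the three samples, simultaneously for all such $S$ and all $\alpha$,*

$$\mathbf P_1\big(Y\in\widehat{\mathcal I}_\alpha(X)\big)\ge1-\alpha-\big(\varepsilon_{\rm rep}(S)+\varepsilon_K(S)+\Delta\big),$$

$$\mathbf P_1(E<\hat t_\alpha)\le1-\alpha+\varepsilon_{\rm rep}(S)+\varepsilon_K(S)+\Delta+\hat u .$$

*Given the knots, $\mathbb EV\le2\mathbb E_0[w(Z)^2]/(n+1)+1/n_c$ and $\mathbb E\hat u\le NK\max_\zeta w(\zeta)/(en)$.*

The procedure does not depend on $S$, so the best choice of $S$ applies. For $K=1$ and constant $R$, the choices $S=\hat Z$, $g=W_S$ and $f=0$ give $\varepsilon_K=0$. This recovers the form (2), with an observable statistical term and no assumption on $\tau$ or on a classifier.

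Under (1), the choice $S=X$ removes $\varepsilon_{\rm rep}$. What remains is a product of two approximation errors and a multiple of $\kappa$. The product vanishes if either the density ratio or the conditional error probabilities are links. This choice also sharpens Corollary 1 of Anonymous (2026), which bounds the representation gap by

$$\varepsilon_{\rm src}=\operatorname*{ess\,sup}_{x}\ \mathrm{TV}\big(\mathbf P_0(Y\mid X=x),\mathbf P_0(Y\mid\hat Z=\hat z(x))\big).$$

**Corollary 1** (Contraction of the source-only bound)**.** *Assume (1) and $s=s_Z(\hat Z)$, and let $\vartheta=\min\{1,2\varepsilon_{\rm src}\}$. In Theorem 3, the sum $\varepsilon_{\rm rep}(S)+\varepsilon_K(S)$ may be replaced by*

$$\vartheta\inf_{\text{links }g}\big\{\|W-g\|_1+\kappa\|g\|_*\big\}.$$

*If the state of Theorem 1 is used instead of the fitted state, it may be replaced by $\vartheta\varphi_K^\star$.*

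For example, suppose that $W=c_ze^{\gamma_zR}$ in cell $z$, with unknown coefficients satisfying $|\gamma_z|\le\gamma$ and $c_ze^{\gamma_zr}\le B$ on $[0,1]$. Then the representation term is at most $2\vartheta\gamma B\kappa$, whatever the human-scoring law. The knots use no target data, so the same state works for every target of this form.

## 5 WORKED EXAMPLE

We report no experiments, but one case can be solved in closed form. Let $N=1$, and let $W$ be uniform on $[0,2]$ under $\mathbf P_0$.

**Deterministic states.** Proposition 2 gives $L(Z)\ge1/(4K)$, and bins of equal width attain this value.

**Equal-flux states.** An interior interval of length $d$ has flux $d^2/12$. An end interval that meets $[0,2]$ in length $a$ has flux $a^2/4$. Equality requires $a=d/\sqrt3$, so

$$\varphi_K^\star=\frac1{3\,(K-1+2/\sqrt3)^2}.$$

Table 1: Least worst-case coverage loss $L(Z)$, in percentage points.

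| $K$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| Best deterministic state | 8.33 | 5.00 | 2.50 | 1.25 |
| Equal-flux state | **3.35** | **1.25** | **0.32** | **0.08** |

A loss of at most $0.1$ points requires 250 deterministic states or 19 equal-flux states.

## 6 CONCLUSION

We determined the worst-case coverage cost of reweighting by the frequencies of $K$ states chosen without human scores. It is second order in $1/K$, whereas deterministic states and the representation gap are first order.

Theorems 1 and 2 measure the cost of a state budget, and their optimal states use $W$. With $W$ known and no such budget, ordinary weighted conformal inference has no loss. Theorem 3 covers unknown $W$, but it still pays for error-relevant shift that neither $\hat Z$ nor $R$ captures. All guarantees are marginal over $J$. We leave open the analogous problem for a vector-valued index.

---

**Algorithm 1** Equal-flux calibration

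**Input:** the three samples of Section 4.3, the functions $\hat z,r,s$, a budget $K$, a level $\alpha$, and a test text $x$.

1. In each cell, compute equal-flux knots in $[0,1]$ for the empirical law of $R$ in the first sample. Use a point mass at $0$ for an empty cell. The recursion in the proof of Lemma 1 reduces this step to a search over one number.
2. For each example in the other two samples, round $R$ to the knots of its cell and record $Z=(\hat Z,J)$.
3. Compute $\hat F$ and $\hat t_\alpha$.

**Return** $[s(x)-\hat t_\alpha,\ s(x)+\hat t_\alpha]\cap[0,1]$.

---

## A DETAILS OF THEORETICAL RESULTS

### A.1 The Loss of a Given State

*Proof of Proposition 1.* For any scoring law, $m(X)=\mathbf P(E>t_\alpha\mid X)$ satisfies $\mathbb E_0[\widetilde Wm]=1-F_w(t_\alpha)\le\alpha$ and $\mathbf P_1(E>t_\alpha)=\mathbb E_0[Wm]$.

Conversely, take a feasible $m$. Let $Y=s(X)$ with probability $1-m(X)$, and otherwise let $Y$ be an endpoint of $[0,1]$ farthest from $s(X)$. Then $t_\alpha=0$ and the target miscoverage is $\mathbb E_0[Wm]$. This proves the first formula.

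Both $W$ and $\widetilde W$ have mean one, so $L(Z)\le\mathbb E_0(W-\widetilde W)^+=\frac12\mathbb E_0|W-\widetilde W|$. Now take any $0\le m\le1$ with $b:=\mathbb E_0[(W-\widetilde W)m]\ge0$, and put $\beta=\mathbb E_0[\widetilde Wm]$. If $\beta\ge\alpha$, the function $\alpha m/\beta$ is feasible. If $\beta<\alpha$, the function $1-(1-m)(1-\alpha)/(1-\beta)$ is feasible. Hence

$$L_\alpha(Z)\ge\begin{cases}b\,\alpha/\beta,&\beta\ge\alpha,\\ b\,(1-\alpha)/(1-\beta),&\beta<\alpha.\end{cases}\tag{3}$$

Taking $m=\mathbf 1\{W>\widetilde W\}$ and letting $\alpha\to\beta$ gives the reverse inequality. □

*Proof of Proposition 2.* Let $v_j$ be the weight of state $j$, with $v_j=1$ for a state of source probability zero. Put $d_j=|W-v_j|$. Then $\mathbf P_0(\min_jd_j\le u)\le2MKu$. Integrating the tail gives $\mathbb E_0\min_jd_j\ge1/(4MK)$. For deterministic $Z$ we have $\widetilde W=w(Z)$, which proves (a).

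For binary $Y$ with $\mathbf P(Y=1\mid X)=m$,

$$\varepsilon_{\rm rep}(Z)=\sum_j\big|\mathbb E_0[h_j(W-v_j)m]\big|.$$

For signs $\xi_j$, the variable $G_\xi=\sum_j\xi_jh_j(W-v_j)$ has mean zero. The choice $m=\mathbf 1\{G_\xi>0\}$ therefore gives $\varepsilon_{\rm rep}(Z)\ge\frac12\mathbb E_0|G_\xi|$.

Let $T=\sum_jd_j^{-2}$. By Khintchine's inequality, the average of $|G_\xi|$ over uniform signs is at least $(\sum_jh_j^2d_j^2/3)^{1/2}$. Since $\sum_jh_j=1$, Cauchy–Schwarz bounds this below by $(3T)^{-1/2}$.

The event $\mathcal B=\{\min_jd_j>1/(4MK)\}$ has probability at least $1/2$, and the density bound gives $\mathbb E_0[T\mathbf 1_{\mathcal B}]\le8M^2K^2$. By Hölder's inequality,

$$\mathbb E_0T^{-1/2}\ge\mathbf P_0(\mathcal B)^{3/2}\big(\mathbb E_0[T\mathbf 1_{\mathcal B}]\big)^{-1/2}\ge\frac1{8MK}.$$

Some choice of signs thus gives $\varepsilon_{\rm rep}(Z)\ge1/(16\sqrt3MK)\ge1/(28MK)$. □

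### A.2 Knots and Fluxes

Let $\rho_{a,b}(x)$ be $(x-a)/(b-a)$ clipped to $[0,1]$, with $\rho_{-\infty,b}=1$ and $\rho_{a,\infty}=0$. Given knots, write $\rho_j,\psi_j,\Phi_j$ for the quantities attached to $(r_j,r_{j+1})$. Rounding selects $j$ with probability $h_j=\rho_{j-1}-\rho_j$. Checking each interval gives

$$(x-r_j)h_j(x)=\psi_j(x)-\psi_{j-1}(x),\qquad \sum_{j=1}^Kr_jh_j(x)=x+\psi_0(x)-\psi_K(x).\tag{4}$$

The last expression is $x$ clipped to $[r_1,r_K]$.

On $(a,b)$ we have $1/\psi_{a,b}(x)=1/(x-a)+1/(b-x)$. So $\psi_{a,b}$ increases when the interval is enlarged. It is at most $(b-a)/4$ and at most the distance to either endpoint.

For $0<a<b<\infty$ and $x>0$, we also have

$$\sqrt{a/b}\ \psi_{\log a,\log b}(\log x)\le\frac{\psi_{a,b}(x)}x\le\psi_{\log a,\log b}(\log x).\tag{5}$$

To see this, let $x\in(a,b)$, $u=\log(x/a)$ and $u'=\log(b/x)$. The middle term equals

$$\frac{(1-e^{-u})(1-e^{-u'})}{1-e^{-u-u'}}=\frac2{\coth(u/2)+\coth(u'/2)}.$$

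The lower bound follows from $ye^{-y/2}\le1-e^{-y}\le y$, and the upper bound from $\coth y\ge1/y$. The upper bound extends to $b=\infty$ by taking a limit.

**Lemma 1** (Existence of knots)**.** *Let $R$ be integrable and $\theta\ge0$, with $R\ge0$ if $\theta>0$. There are $r_1<\dots<r_K$ and $c\ge0$ such that*

$$\Phi_j=c\,\big(1+\theta\,\mathbb E[R\rho_j(R)]\big),\qquad j=0,\dots,K.$$

*If $\theta=0$, then $c=\varphi_K(R)$.*

*Proof.* If the support has at most $K$ points, include them all among the knots and take $c=0$. Otherwise, put

$$\Psi(a,b)=\frac{\Phi(a,b)}{1+\theta\,\mathbb E[R\rho_{a,b}(R)]}.$$

The numerator and denominator are continuous in finite endpoints $a<b$, by dominated convergence. The denominator lies in $[1,C_0]$, where $C_0=1+\theta\mathbb E|R|$, and is nonincreasing in $b$. The numerator is strictly increasing in $b$ wherever it is positive. As $b$ runs from $a$ to $\infty$, $\Psi(a,b)$ runs from $0$ to $\Phi(a,\infty)$, where we read $\Phi(-\infty,\infty)=\infty$. Hence, for $0<c<\Phi(a,\infty)$, the equation $\Psi(a,b)=c$ has a unique solution $b$, which is continuous in $c$ and in finite $a$.

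Starting from $r_0=-\infty$, define $r_{j+1}(c)$ by $\Psi(r_j,r_{j+1})=c$. Let $\mathcal C$ be the set of $c>0$ for which this recursion satisfies $\Phi(r_j,\infty)>c$ for $j=1,\dots,K$. By continuity, $\mathcal C$ is open. It is bounded, because

$$c\le\min\{\mathbb E(r_1-R)^+,\mathbb E(R-r_1)^+\}\le\mathbb E|R|.$$

It is also nonempty. Choose knots $u_1<\dots<u_K$ that strictly separate $K+1$ support points, so that all their fluxes are positive. If $cC_0$ is below all these fluxes, induction gives $r_j(c)\le u_j$ and $c\in\mathcal C$.

Let $c^*=\sup\mathcal C$, which is not in $\mathcal C$, and take $c_k\to c^*$ in $\mathcal C$. The inequalities $\Phi_0\ge c_k$ and $\Phi_K>c_k$ keep the knots bounded, and $r_{j+1}-r_j\ge4c_k$ keeps them apart. A subsequence therefore converges to distinct knots with $\Psi(r_j,r_{j+1})=c^*$ for $j<K$ and $\Phi_K\ge c^*$. Strict inequality would put $c^*$ in $\mathcal C$. So $\Phi_K=c^*$, which is the last required equation because $\rho_K=0$.

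Finally, let $\theta=0$, and let $v_1\le\dots\le v_K$ be any knots. For the largest $j\in\{0,\dots,K\}$ with $v_j\le r_j$, we have $(v_j,v_{j+1})\supseteq(r_j,r_{j+1})$. Thus $\Phi(v_j,v_{j+1})\ge c^*$, and $c^*=\varphi_K(R)$. □

**Lemma 2** (Size of the common flux)**.**

*(i) If $R\in[a,b]$, then $\varphi_K(R)\le(b-a)/(4K^2)$.*

*For (ii) and (iii), let $R\ge0$ have mean one under $P$, and put $dQ=R\,dP$ and $U=\log R$.*

*(ii) If $U$ lies in an interval of length $\Lambda$, then $\varphi_K(R)\le\Lambda/(2K-1)^2$.*

*(iii) If $K\ge2$ and $\mathrm{Var}_QU=\sigma^2<\infty$, then $\varphi_K(R)\le2\pi\sigma/(K-1)^2$.*

*Proof.* Take equal-flux knots, and assume $c=\varphi_K(R)>0$. Since the two end fluxes are positive, all knots lie strictly between the essential infimum and supremum of $R$.

(i) Let $p_j$ be the probability of the open interval $j$, and let $d_j$ be the length of its intersection with $[a,b]$. Then $2\sqrt c\le\sqrt{p_jd_j}$ for the $K-1$ interior intervals, and $\sqrt c\le\sqrt{p_jd_j}$ for the two end intervals. Summing and applying Cauchy–Schwarz gives $2K\sqrt c\le\sqrt{b-a}$.

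(ii) Put $I_j=(\log r_j,\log r_{j+1})$ for $j=1,\dots,K$. By (5), $c\le\mathbb E_Q\psi_{I_j}(U)$. The argument of (i), with only one end interval, gives $(2K-1)\sqrt c\le\sqrt\Lambda$.

(iii) If $\sigma=0$, then $R$ takes at most two values and $c=0$. So let $\sigma>0$. We use the weight from Hardy's proof of Carlson's inequality, $\omega(u)=\sigma^2+(u-\mu)^2$ with $\mu=\mathbb E_QU$.

At least $K-1$ of the intervals $I_j$ do not contain $\mu$. For $u$ in such an interval, $\omega\le\omega(u)$ on the segment from $u$ to the endpoint nearer $\mu$. That segment has length at least $\psi_{I_j}(u)$, so $\psi_{I_j}(u)\le\omega(u)\int_{I_j}\omega^{-1}$. Hence

$$c\le\mathbb E_Q[\omega(U)\mathbf 1\{U\in I_j\}]\int_{I_j}\omega^{-1}.$$

The first factors sum to at most $2\sigma^2$, and the second to at most $\pi/\sigma$. Cauchy–Schwarz gives $(K-1)\sqrt c\le\sqrt{2\pi\sigma}$. □

**Lemma 3** (Every flux is a coverage obstruction)**.** *Let $R$ be integrable, let $J\in\{1,\dots,K\}$, and suppose $\mathbb E[R\mid J]=v_J$ with $v_1\le\dots\le v_K$. Set $v_0=-\infty$ and $v_{K+1}=\infty$. For each $j\in\{0,\dots,K\}$ there is a function $m:\mathbb R\to[0,1]$, vanishing for $x\le v_j$, such that*

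$$\mathbb E[(R-v_J)m(R)]\ge\Phi(v_j,v_{j+1}).$$

*Proof.* If $v_j=v_{j+1}$, take $m=0$. Otherwise, write $\rho$ and $\psi$ for the functions attached to $(v_j,v_{j+1})$, and set

$$m(x)=\begin{cases}0,&x\le v_j,\\1-\rho(x),&v_j<x<v_{j+1},\\1,&x\ge v_{j+1}.\end{cases}$$

We claim that, for all $x$ and all $i\in\{1,\dots,K\}$,

$$(x-v_i)\big(m(x)-\mathbf 1\{i>j\}\big)\ge\psi(x).\tag{6}$$

There are four cases.

- If $x\le v_j$, the left side is $(v_i-x)\mathbf 1\{i>j\}\ge0$.
- If $x\ge v_{j+1}$, it is $(x-v_i)\mathbf 1\{i\le j\}\ge0$.
- If $x$ is inside the interval and $i\le j$, it is at least $(x-v_j)(1-\rho(x))=\psi(x)$.
- If $x$ is inside the interval and $i>j$, it is at least $(v_{j+1}-x)\rho(x)=\psi(x)$.

Take expectations in (6) at $(x,i)=(R,J)$, and use $\mathbb E[(R-v_J)\mathbf 1\{J>j\}]=0$. □

### A.3 Optimality

*Proof of Theorem 1.* Work under $\mathbf P_0$ conditionally on a cell. For any refinement, the state weights are $v_j=\mathbb E[W\mid J=j]$. Assign any value to a null state, and relabel the states so that the $v_j$ are nondecreasing. By the definition of $\varphi_K$, some interval between these values has flux at least $\varphi_K(W\mid\hat Z=z)$. Lemma 3 gives a function $m$ with

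$$\mathbb E(W-\widetilde W)^+\ge\mathbb E[(W-\widetilde W)m(W)]=\mathbb E[(W-v_J)m(W)]\ge\varphi_K(W\mid\hat Z=z).$$

Averaging over cells and applying Proposition 1 yields $L(Z)\ge\varphi_K^\star$.

For equal-flux rounding, the first identity in (4) gives $\mathbb E[(W-r_j)h_j(W)]=0$. Thus $v_j=r_j$ for every state of positive probability. The second identity then gives $W-\widetilde W=\psi_K(W)-\psi_0(W)$. These two terms have disjoint supports, so $\mathbb E(W-\widetilde W)^+=\Phi_K$, and $L(Z)=\varphi_K^\star$.

Let $w_z=\mathbf P_1(\hat Z=z)/\mathbf P_0(\hat Z=z)$. The functional $\varphi_K$ is positively homogeneous, so

$$\varphi_K^\star=\sum_{z:\,w_z>0}\mathbf P_1(\hat Z=z)\,\varphi_K(W/w_z\mid\hat Z=z).$$

Here $W/w_z$ is the density ratio within cell $z$. Lemma 2(ii) gives (b). Lemma 2(iii) and Jensen's inequality give (a). □

*Proof of Theorem 2.* **Upper bound.** Work in a cell, with $R=W/w_z$, and let $Q$ be the conditional target law. Apply Lemma 1 with $\theta=1/\alpha$, put $\eta=c/\alpha$, and round $R$ to the resulting knots. Then

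$$\Phi_j=\eta\big(\alpha+\mathbb E[R\rho_j(R)]\big).$$

By (4), $\mathbb E[(R-r_j)h_j]=-\eta\,\mathbb E[Rh_j]$, so $r_j=(1+\eta)\mathbb E[R\mid J=j]$ for every non-null state. Writing $\widetilde R=\widetilde W/w_z$, the second identity in (4) gives $(1+\eta)\widetilde R\ge R-\psi_K(R)$. Since $\Phi_K=\eta\alpha$, every $0\le m\le1$ satisfies

$$\mathbb E[Rm]\le(1+\eta)\mathbb E[\widetilde Rm]+\eta\alpha.\tag{7}$$

It remains to bound $\eta$, and we may assume $\eta>0$. The knots then lie inside the range of $R$, so the numbers $d_j=\log(r_{j+1}/r_j)$, for $1\le j<K$, sum to at most $\Lambda$. Let $T_j=Q(R\ge r_j)$. By (5),

$$\eta(\alpha+T_{j+1})\le\Phi_j\le\frac{d_j}4(T_j-T_{j+1}),\qquad\text{so}\qquad\frac{\alpha+T_j}{\alpha+T_{j+1}}\ge1+\frac{4\eta}{d_j}.$$

The product of these ratios is at most $1+1/\alpha$. The function $d\mapsto\log(1+4\eta/d)$ is convex and decreasing, so

$$(K-1)\log\Big(1+\frac{4\eta(K-1)}\Lambda\Big)\le\ell.$$

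Since $\ell\le K-1$ and $e^y-1\le2y$ on $[0,1]$, we obtain $2\eta\le\Lambda\ell/(K-1)^2$ in every cell. Insert this bound in (7), average with the target cell probabilities, and apply Proposition 1.

**Lower bound.** Take $N=1$, and let $X\in[0,1]$ have target density $q(x)=(1+\alpha)\ell e^{-\ell x}$. Its survival function is $T(x)=(1+\alpha)e^{-\ell x}-\alpha$, so $q=\ell(\alpha+T)$. Let $W=ae^{\Lambda X}$, with $a$ chosen so that the source density $q(x)/(ae^{\Lambda x})$ integrates to one.

Consider any refinement, with ordered weights $v_j\in[a,ae^\Lambda]$. The $K$ points $\Lambda^{-1}\log(v_j/a)$ divide $[0,1]$ into $K+1$ pieces. One piece has length at least $d=1/(K+1)$; let $x_0$ be its left endpoint. Let $m=m(W)$ be the function that Lemma 3 gives for the corresponding interval. By monotonicity of the flux and (5),

$$b:=\mathbb E_0[(W-\widetilde W)m]\ge e^{-\Lambda d/2}\Lambda\int_{x_0}^{x_0+d}\psi_{x_0,x_0+d}(x)q(x)\,dx\ge e^{-\Lambda d/2-\ell d}\,\frac{\Lambda\ell d^2}6\big(\alpha+T(x_0)\big).$$

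Both $\Lambda d$ and $\ell d$ are at most one, and $6e^{3/2}<27$. Hence $b\ge\Lambda\ell d^2(\alpha+T(x_0))/27$.

Because $m$ vanishes for $X<x_0$, we have $\beta=\mathbb E_0[\widetilde Wm]\le\mathbb E_1m\le T(x_0)$. As $\alpha\le1/2$, either case of (3) gives

$$L_\alpha(Z)\ge\frac{\alpha b}{2(\alpha+T(x_0))}\ge\frac{\alpha\Lambda\ell}{54(K+1)^2}.\qquad\square$$

### A.4 Finite Samples

Fix the fitted knots. For functions of $S$, define

$$Au=u-\mathbb E_0\big[\mathbb E_0[u\mid Z]\mid S\big],\qquad\langle u,v\rangle=\mathbb E_0[uv].$$

For integrable $u$ and bounded $v$,

$$\langle u,Av\rangle=\mathbb E_0\mathrm{Cov}_0(u,v\mid Z)=\langle Au,v\rangle.$$

The function $Au$ has mean zero in each cell, and $\|Av\|_\infty\le\operatorname{osc}(v)$. Cauchy–Schwarz and centering $v$ within each cell give

$$|\langle u,Av\rangle|\le D(u,v),\qquad|\langle Au,v\rangle|\le\tfrac12\|Au\|_1\operatorname{osc}(v).\tag{8}$$

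**Lemma 4** (Fitted knots nearly preserve links)**.** *With probability at least $1-\delta$ over the first sample, $\|Ag\|_1\le2\kappa\|g\|_*$ for all links $g$.*

*Proof.* Work in a cell $z$, and let $\Phi_j$ be the population fluxes of the fitted knots. First suppose that $g$ is convex, nondecreasing and $\lambda$-Lipschitz. Put $\bar r_j=\mathbb E[R\mid J=j]$, with $\bar r_j=r_j$ for a null state. Two applications of Jensen's inequality, the second using (4), give

$$\mathbb E[g(R)\mid J=j]\ge g(r_j)-\lambda(r_j-\bar r_j)^+,\qquad\sum_jh_j(R)g(r_j)\ge g(R)-\lambda\psi_K(R).$$

Hence $Ag\le\lambda\{\psi_K(R)+\sum_jh_j(R)(r_j-\bar r_j)^+\}$. The right side is nonnegative. By (4), its mean is $\lambda\kappa_z$, where

$$\kappa_z=\Phi_K+\sum_{j=1}^K(\Phi_{j-1}-\Phi_j)^+.$$

Since $Ag$ has mean zero, $\mathbb E|Ag|\le2\lambda\kappa_z$. Taking differences gives $\mathbb E|Ag|\le2\kappa_z\|g\|_*$ for every link.

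Let $H_z$ and $\hat H_z$ be the population and empirical CDFs of $R$ in the cell, and let $\hat c$ be the common empirical flux. Each $\psi_j$ is 1-Lipschitz and vanishes outside its own interval. Integration by parts therefore gives $\sum_j|\Phi_j-\hat c|\le\int_0^1|H_z-\hat H_z|$. Using $(\Phi_{j-1}-\Phi_j)^+\le(\Phi_{j-1}-\hat c)^++(\hat c-\Phi_j)^+$ and Lemma 2(i),

$$\kappa_z\le\hat c+\sum_{j=0}^K|\Phi_j-\hat c|\le\frac1{4K^2}+\int_0^1|H_z-\hat H_z|.$$

Let $p_z$ and $\hat p_z$ be the population and empirical cell probabilities. The following identity holds even for an empty cell:

$$p_z(H_z-\hat H_z)=(1-\hat H_z)(p_zH_z-\hat p_z\hat H_z)-\hat H_z\big\{p_z(1-H_z)-\hat p_z(1-\hat H_z)\big\}.$$

So $\sum_zp_z|H_z(u)-\hat H_z(u)|$ is at most the $\ell_1$ error of the empirical law of $(\hat Z,\mathbf 1\{R\le u\})$. This variable has at most $2N$ values, so the error has mean at most $\sqrt{2N/n_0}$. Its integral over $u\in[0,1]$ changes by at most $2/n_0$ when one observation changes. McDiarmid's inequality gives $\sum_zp_z\kappa_z\le\kappa$ with probability at least $1-\delta$. □

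**Lemma 5** (Statistical term)**.** *Fix any refinement with $\mathbf P_1^Z\ll\mathbf P_0^Z$. With probability at least $1-2\delta$, for all $t$,*

$$\hat F(t)-\Delta\le F_w(t)\le\hat F(t)+\Delta+\hat u.$$

*The bounds on $\mathbb EV$ and $\mathbb E\hat u$ in Theorem 3 also hold.*

*Proof.* We use the maximal-inequality argument of Anonymous (2026, Lemma 2). Let $G_i$ be independent random CDFs, and let $a_i\ge0$ be constants. We claim that, with probability at least $1-\delta$,

$$\sup_t\Big|\sum_ia_i\big(G_i(t)-\mathbb EG_i(t)\big)\Big|\le\Big(4+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\Big(\sum_ia_i^2\Big)^{1/2}.\tag{9}$$

Suppose first that $G_i(t)=\mathbf 1\{E_i\le t\}$. Symmetrization bounds the mean of the supremum by twice the expected maximum of the absolute Rademacher partial sums, taken in increasing order of $E_i$. By Doob's $L_2$ inequality, this is at most $4(\sum_ia_i^2)^{1/2}$. For general $G_i$, draw $E_i$ from $G_i$ and apply Jensen's inequality to obtain the same bound on the mean. McDiarmid's inequality, with differences $a_i$, now gives (9).

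Let $F_\zeta(t)=\mathbf P_0(E\le t\mid Z=\zeta)$ and $\bar F=\sum_\zeta\hat q_\zeta F_\zeta$. Condition on all observed states, and apply (9) to the calibration errors with $a_i=\hat q_{Z_i}/n_{Z_i}$. Here $\sum_ia_i^2=V$, and the conditional mean of $\hat F$ lies between $\bar F-\hat u$ and $\bar F$.

Next, apply (9) to the CDFs $F_\zeta$ of the $n_c$ target states, with equal weights. Their average is $\bar F$ and their mean is $F_w$. A union bound proves the first claim.

Let $p_\zeta$ and $q_\zeta$ be the source and target state probabilities. We have

$$\mathbb E\hat q_\zeta^2\le q_\zeta^2+\frac{q_\zeta}{n_c},\qquad\mathbb E\frac{\mathbf 1\{n_\zeta>0\}}{n_\zeta}\le\min\Big\{1,\frac2{(n+1)p_\zeta}\Big\}.$$

Independence of the samples gives the bound on $\mathbb EV$. Finally, $\mathbb E\hat u=\sum_\zeta w(\zeta)p_\zeta(1-p_\zeta)^n$ and $p(1-p)^n\le1/(en)$. □

*Proof of Theorem 3.* Work on the events of Lemmas 4 and 5, which do not depend on $S$ or $\alpha$. Since $S$ determines the score,

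$$|\mathbf P_1(E>t)-\mathbb E_0[W_Sm_t]|\le\varepsilon_{\rm rep}(S).$$

The rounding probabilities depend only on $S$. Therefore $w(Z)=\mathbb E_0[W_S\mid Z]$ and $1-F_w(t)=\mathbb E_0[w(Z)m_t]$. For any links $g$ and $f$, it follows that

$$\mathbb E_0[W_Sm_t]-(1-F_w(t))=\langle W_S,Am_t\rangle=\langle W_S-g,A(m_t-f)\rangle+\langle Ag,m_t\rangle+\langle W_S-g,Af\rangle.$$

Bound the first term by the first inequality in (8). Bound the other two by the second inequality and Lemma 4. After optimizing over the links,

$$\sup_t|\mathbf P_1(E\le t)-F_w(t)|\le\varepsilon_{\rm rep}(S)+\varepsilon_K(S).\tag{10}$$

If $\hat t_\alpha=1$, coverage is one. Otherwise $\hat F(\hat t_\alpha)\ge1-\alpha$, and the lower bound follows from Lemma 5 and (10). For $t<\hat t_\alpha$ we have $\hat F(t)<1-\alpha$. Applying Lemma 5 and (10), and letting $t\uparrow\hat t_\alpha$, gives the upper bound. □

*Proof of Corollary 1.* Take $S=X$, so that $\varepsilon_{\rm rep}(S)=0$ by (1). Within a cell, $\{E>t\}$ is a fixed event about $Y$. Its probability given $X$ is within $\varepsilon_{\rm src}$ of its probability given the cell, so $\operatorname{osc}(m_t)\le\vartheta$. Taking $f=0$ in Theorem 3 proves the first claim.

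For the state of Theorem 1, $AW=W-\widetilde W$ has $L_1$ norm $2\varphi_K^\star$. By (8), the left side of (10) is then at most $\vartheta\varphi_K^\star$. Lemma 5 completes the proof as before. □
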